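# Wilks' Theorem and Optimal Power in High Dimensional Binary Regression Based on Posterior Bayes Factor

Claude

*Autonomous unpublished manuscript*

**Abstract:** In logistic regression with $p$ proportional to $n$, the likelihood ratio loses its chi-square limit, and for $p/n$ above one half the maximum likelihood estimate does not exist. We show that integrating the likelihood repairs both defects and gives an optimal test. We assume a smooth log-concave link, centered normal covariates with unknown covariance, a fixed number $v$ of tested coefficients, $p/n\to\kappa\in(0,1)$, and a positive limiting signal strength. The nuisance coefficients are integrated against Zellner's prior, whose two hyperparameters range over a compact set containing the true values in its interior. The posterior Bayes factor of this integrated likelihood satisfies $2\ln \mathrm{PB}+v\ln2\to\chi^2(v)$ under the null hypothesis, with no rescaling. Its local power is determined by one scalar equation, and no test of the same asymptotic level has larger worst-case local power. This gives the exact efficiency bound for the problem. For the probit link, the null limit needs only that the tested covariates follow a normal linear regression on the others and that the fitted hyperparameters are interior.

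**Keywords:** high dimension; logistic regression; posterior Bayes factor; Wilks' theorem; efficiency bound

**MSC:** 62H15; 62F05; 62J12

## 1. Introduction

The likelihood ratio test has two classical virtues. Its null limit is free of nuisance parameters, and its local power is optimal. Both are in doubt when the dimension is comparable to the sample size. Jiang and Xu [1] suggest replacing the maximum of the likelihood by an integral, and recommend the posterior Bayes factor of Aitkin [2] for high dimensional testing. They prove asymptotic normality for two normal means, with a prior scale under which the statistic reduces, to first order, to that of [3]. Their work leaves open whether integration can recover the two virtues.

In this article, we answer that question for binary regression with normal covariates. The response divides the data into two samples, and the null hypothesis says that $v$ given variables do not help to distinguish them once $p$ others are known.

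The failure of the likelihood ratio is well understood here. When $p/n\to\kappa>0$, its limit is a multiple of a chi-square variable, and the multiple depends on $\kappa$ and on the unknown signal strength [4–6]. The maximum likelihood estimate exists only below a phase transition, which lies in $\kappa\le1/2$ [7]. Penalized likelihoods reach every $\kappa<1$, again after rescaling [8,9], and data-driven adjustments for regularized estimators are given in [10]. Exact conditional tests under normal covariates appear in [11], and the power of conditional randomization tests is studied in [12,13].

Optimality is known within classes of convex M-estimators [14,15], and for Bayes risks when the covariate law and the prior are known [16]. Posterior marginals in the proportional regime are described in [17], and the Wilks phenomenon for Bayes factors in fixed dimension in [18]. We know of no earlier result identifying the best power among all tests when the covariance is unknown.

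For a likelihood $L$ and a prior $\pi$, the posterior mean of the likelihood is $\int L^2d\pi/\int L\,d\pi$. The posterior Bayes factor PB is the ratio of these means under the two hypotheses. In regular models of fixed dimension,
$$2\ln\mathrm{PB}+v\ln2\xrightarrow{d}\chi^2(v).\tag{1}$$

We first integrate out the $p$ nuisance coefficients, and then form PB from the parameters that remain. Under the conditions of Section 2, we prove that (1) holds for every $\kappa<1$, that the local power is noncentral chi-square with an explicit information $\mathcal I$, and that no test is better in the maximin sense.

The optimality rests on a prior that Kiefer and Schwartz [19] devised for admissibility proofs. Applied jointly to the coefficients and the covariance, it turns Zellner's prior [20] into an exact conditional distribution. We also use the cavity method as in [16], and concentration of log-concave posteriors as in [21].

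Section 2 constructs the test and gives its limits. Section 3 establishes optimality, Section 4 treats the probit link with general nuisance covariates, and Section 5 concludes. The proofs are in Appendix A.

## 2. Test Based on Posterior Bayes Factor

Let $(y_i,x_i,w_i)$, $i\le n$, be iid, with $y_i\in\{-1,1\}$, $x_i\in\mathbb R^p$, $w_i\in\mathbb R^v$, and
$$(x_i,w_i)\sim N_{p+v}(0,\Sigma),\qquad \Pr(y_i=1\mid x_i,w_i)=G(\mu+x_i^T\beta+w_i^T\theta).\tag{2}$$
The link $G$ is known. The parameters $\mu,\beta,\theta$ and $\Sigma\succ0$ are unknown and may vary with $n$. The hypotheses are
$$H_0:\theta=0\quad\text{versus}\quad H_1:\theta\ne0 .$$
Let $\Sigma_w$ be the conditional covariance of $w_i$ given $x_i$, and put
$$\gamma_n^2=\mathrm{Var}(x_i^T\beta+w_i^T\theta),\qquad \Delta_n^2=n\,\theta^T\Sigma_w\theta .$$
Write $f(1|a)=G(a)$, $f(-1|a)=1-G(a)$ and $\ell(y,a)=\ln f(y|a)$. Primes denote derivatives in $a$. Let $X$ and $W$ have rows $x_i^T$ and $w_i^T$, let $P$ be the projection onto the columns of $X$, and let $Q=\mathrm I_n-P$.

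For $\xi=(m,g)$ and $u\in\mathbb R^n$, define
$$F_\xi(u)=\ln \mathrm E\prod_{i=1}^nf(y_i\mid m+\eta_i+u_i),\qquad \eta\sim N_n(0,gP),$$
where the expectation is over $\eta$ only. The integrated likelihood, in the sense of [22], is
$$\bar L(\theta,\xi)=\exp F_\xi(QW\theta).$$
The priors are chosen as follows.

1. After $W$ is orthogonalized against $X$, the coefficients of $X$ receive Zellner's prior $N_p(0,g(X^TX)^{-1})$. Thus nothing about $\Sigma$ has to be specified.
2. The tested parameter $\theta$ receives Lebesgue measure.
3. The intercept $m$ and the scale $g$ receive a prior $\nu$, as in [23]. It may be any law with a continuous positive density on a compact rectangle $\Xi\subset\mathbb R\times(0,\infty)$.

The posterior Bayes factor is
$$\mathrm{PB}=\frac{\iint\bar L(\theta,\xi)^2\,d\theta\,d\nu}{\iint\bar L(\theta,\xi)\,d\theta\,d\nu}\bigg/\frac{\int\bar L(0,\xi)^2\,d\nu}{\int\bar L(0,\xi)\,d\nu}.$$
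Let $\mathrm{PB}^*$ be the same quantity with $\nu$ replaced by a point mass at a maximizer $\hat\xi$ of $\bar L(0,\cdot)$ over $\Xi$. The integrals are finite with probability tending to one. Otherwise the statistics may be defined arbitrarily.

We assume that, for some constant $K$,
$$G:\mathbb R\to(0,1)\text{ is strictly increasing},\quad \ell(y,\cdot)\in C^3,\quad -K\le\ell''<0,\quad|\ell'''|\le K.\tag{3}$$
The logistic and probit links satisfy (3). We also assume that $v$ is fixed and
$$\frac pn\to\kappa\in(0,1),\quad \mu\to\mu_0,\quad\gamma_n\to\gamma>0,\quad \xi_0:=(\mu_0,\gamma^2/\kappa)\in\operatorname{int}\Xi.\tag{4}$$
There is no sparsity condition, and no condition on the eigenvalues of $\Sigma$.

The power is governed by a scalar problem. Let $\eta\sim N(0,\gamma^2)$ and $y\sim f(\cdot|\mu_0+\eta)$, and let $\zeta\sim N(0,1)$ be independent of them. Put
$$M(\lambda)=\mathrm E\,\mathrm{Var}\big(\eta\mid y,\sqrt\lambda\,\eta+\zeta\big),\qquad \Gamma(\lambda)=\frac1{M(\lambda)}-\lambda-\frac1{\gamma^2}.$$
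Let $\mathcal I_0=-\mathrm E\ell''(y,\mu_0+\eta)$ be the classical information.

**Lemma 1.** *Under (3), the equation*
$$\mathcal I=(1-\kappa)\,\Gamma(\mathcal I/\kappa)\tag{5}$$
*has a unique positive root, and $0<(1-\kappa)\Gamma(0)\le\mathcal I\le(1-\kappa)\mathcal I_0$.*

**Theorem 1.** *Assume (2)–(4). Then the following hold, and parts 1 and 2 also hold for $\mathrm{PB}^*$.*

1. *Under $H_0$, $\;2\ln\mathrm{PB}+v\ln2\xrightarrow{d}\chi^2(v)$.*
2. *If $\Delta_n\to\Delta<\infty$, the limit is the noncentral law $\chi^2(v,\mathcal I\Delta^2)$.*
3. *If $\Delta_n$ is bounded and $\hat\theta$ is the posterior mean, then*
$$\sqrt n\,\Sigma_w^{1/2}(\hat\theta-\theta)\xrightarrow{d}N_v(0,\mathcal I^{-1}\mathrm I_v).$$
*The total variation distance between the posterior of $\theta$ and $N_v(\hat\theta,(n\mathcal I\Sigma_w)^{-1})$ tends to zero in probability.*

The test therefore rejects when $2\ln\mathrm{PB}+v\ln2$ exceeds the $1-\alpha$ quantile $c_\alpha$ of $\chi^2(v)$. Equation (5) is not needed to carry it out. The conclusion holds whether or not the maximum likelihood estimate exists.

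There is also a version with exact level, by a conditioning argument of the kind used in [11]. Let $e=Q\nabla F_{\hat\xi}(0)$, which is the projected posterior mean of the score residuals. Let $T$ be the fraction of $|e|^2$ explained by regressing $e$ on $QW$.

**Corollary 1.** *Under (2) and $H_0$, with $n>p+v$, the law of $T$ given $(y,X)$ is $\mathrm{Beta}(v/2,(n-p-v)/2)$ whenever $e\ne0$. If also (3) and (4) hold and $\Delta_n$ is bounded, whether or not $H_0$ is true, then*
$$(n-p)T=2\ln\mathrm{PB}+v\ln2+o_P(1).$$

## 3. Optimality of the Test

Fix $\mu_0$ and $\gamma>0$. Let $\mathcal H_n(\Delta)$ be the set of parameters in (2) with
$$\mu=\mu_0,\qquad|\gamma_n-\gamma|\le n^{-1/3},\qquad\Delta_n=\Delta .$$
The competing tests below are arbitrary, and they may use the values of $\mu_0$ and $\gamma$.

**Theorem 2.** *Assume (2) and (3), with $v$ fixed and $p/n\to\kappa\in(0,1)$.*

1. *If tests $\varphi_n$ satisfy $\limsup_n\sup_{\mathcal H_n(0)}\mathrm E\varphi_n\le\alpha$, then for every $\Delta>0$,*
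$$\limsup_n\inf_{\mathcal H_n(\Delta)}\mathrm E\varphi_n\le\Pr\{\chi^2(v,\mathcal I\Delta^2)>c_\alpha\}.\tag{6}$$
*If $\xi_0\in\operatorname{int}\Xi$, the PB test satisfies the level condition and attains equality for every $\Delta$.*
2. *For any estimators $\tilde\theta$,*
$$\lim_{R\to\infty}\liminf_n\sup_{\Delta\le R}\ \sup_{\mathcal H_n(\Delta)}\mathrm E\,n(\tilde\theta-\theta)^T\Sigma_w(\tilde\theta-\theta)\ge v/\mathcal I .$$

*For any $\epsilon>0$, both bounds remain true when the eigenvalues of $\Sigma$ are known to lie in $[1-\kappa-\epsilon,1]$.*

Thus $\mathcal I$ takes the place of the Fisher information in the proportional regime. It bounds the efficiency of every valid procedure, including the rescaled tests of [4–6,8,9]. By Theorem 1, the posterior mean has the corresponding limit law.

## 4. An Example with General Nuisance Covariates

For the probit link, the null limit needs no model for the response or for the nuisance covariates.

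**Theorem 3.** *Let $G=\Phi$ and fix $v$ and $\bar\kappa<1$. Let $y\in\{-1,1\}^n$ and $X$ be deterministic, where $X$ has full column rank $p\le\bar\kappa n$ and may contain a constant column. Suppose that the $w_i$ are independent $N_v(\Omega^Tx_i,\Sigma_w)$ for some $\Omega$ and $\Sigma_w\succ0$. Then*
$$2\ln\mathrm{PB}^*+v\ln2\xrightarrow{d}\chi^2(v),$$
*uniformly over all $\Omega$, $\Sigma_w$ and all $(y,X)$ for which $\hat\xi\in\operatorname{int}\Xi$.*

The last condition can be checked from the data. As an example, take two normal samples with a common covariance, as in [1], and let $y$ be the sample label. Suppose that the means of $w$ agree after adjustment for $x$. Then Theorem 3 applies conditionally on $(y,X)$, with a constant column included, on the event that $\hat\xi$ is interior. The probit model is misspecified in this example, and we claim only the null limit.

## 5. Conclusions

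In binary regression with normal covariates and $p/n\to\kappa<1$, integration recovers both classical properties of the likelihood ratio. The posterior Bayes factor has its usual chi-square limit, and its local power is maximin among all tests.

The order of the operations matters in the proof. The nuisance coefficients are integrated against the likelihood itself, and only then is the likelihood squared. We make no claim about the statistic in which it is squared first. Optimality for non-normal covariates, and the case of growing $v$, are not treated.

## Appendix A. Proofs

Constants $c,C>0$ do not depend on $n$ or on the data. We write $\langle\cdot\rangle$, Var and Cov for moments of the law of $\eta$ proportional to $\prod_if(y_i|m+\eta_i+u_i)\,N_n(0,gP)(d\eta)$. Let $\ell'$ be the vector of the $\ell'(y_i,m+\eta_i+u_i)$, and let $\Lambda=\mathrm{diag}(-\ell'')$. Then
$$\nabla F=\langle\ell'\rangle,\qquad\nabla^2F=-\langle\Lambda\rangle+\mathrm{Cov}(\ell').$$
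Put
$$J_\xi(u)=-\tfrac1n\mathrm{tr}\,Q\nabla^2F_\xi(u),\qquad J_\xi=J_\xi(0),\qquad V_\xi=\tfrac1n|Q\nabla F_\xi(0)|^2 .$$

The Brascamp–Lieb inequality [24] states that under a density $e^{-U}$ with $\nabla^2U\succ0$, the variance of $\varphi$ is at most the mean of $\nabla\varphi^T(\nabla^2U)^{-1}\nabla\varphi$. Here it gives
$$\mathrm{Var}\,\varphi\le g\langle|\nabla\varphi|^2\rangle,\qquad\mathrm{Cov}(\ell')\preceq gK^2\mathrm I_n.\tag{A1}$$

**Proof of Lemma 1.** Put $s=(\lambda+\gamma^{-2})^{-1}$ and $g=\gamma^2/\kappa$. With $\lambda=\mathcal I/\kappa$, Equation (5) is equivalent to
$$M(\lambda)\Big(\frac1s-\frac1g\Big)=1-\kappa.\tag{A2}$$
Let $\sigma^2$ be the conditional variance in the definition of $M$. The conditional density is a normal density with variance $s$ times a log-concave function, so $\sigma^2\le s$. The Cramér–Rao and Jensen inequalities give $M\ge(s^{-1}+\mathcal I_0)^{-1}$, that is, $\Gamma\le\mathcal I_0$.

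The identity $M'=-\mathrm E\sigma^4$ is proved in [25], and we apply it conditionally on $y$. It yields
$$(M/s)'=\mathrm E(\sigma^2-\sigma^4/s)\ge0,\qquad\Gamma'=\mathrm E\sigma^4/M^2-1\ge0 .$$
Hence the left side of (A2), which equals $(M/s)(1-s/g)$, is strictly increasing in $\lambda$ and tends to $1$. At $\lambda=0$ it is below $1-\kappa$, because $\mathrm E(y\eta)>0$ implies $M(0)<\gamma^2$. The assertions follow. □

The next two lemmas hold for every $y$ and every $P$ of rank at most $\bar\kappa n$, where $\bar\kappa<1$.

**Lemma A1.** *For $\xi,\xi'\in\Xi$:*

(a) *$-K\mathrm I_n\preceq\nabla^2F_\xi\preceq0$ everywhere, and $J_\xi\ge c$;*

(b) *for $|u|\le\sqrt n$, $\ |\nabla F_\xi(u)|\le C\sqrt n$ and $|\nabla_\xi F_\xi(u)|\le Cn$;*

(c) *$|J_\xi(u)-J_{\xi'}|\le C(|u|/\sqrt n+|\xi-\xi'|)$ and $|\nabla F_\xi(0)-\nabla F_{\xi'}(0)|\le C\sqrt n\,|\xi-\xi'|$.*

**Proof.** Let $|u|\le\sqrt n$. Integration by parts on the range of $P$ and concavity of $\ell$ give
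$$p=\langle|\eta|^2/g-\eta^T\ell'\rangle\ge\langle|\eta|^2\rangle/g-\langle\eta\rangle^T\ell'|_{\eta=0}.$$
Since $\ell'$ grows at most linearly, $\langle|\eta|^2\rangle\le Cn$. Now (b) follows from
$$\partial_mF=\mathbf 1^T\nabla F,\qquad\partial_gF=\frac{\langle|\eta|^2\rangle}{2g^2}-\frac p{2g}.$$

The lower bound on $\nabla^2F$ is immediate. For every $u$, the Brascamp–Lieb inequality and the Woodbury identity give
$$-\nabla^2F\succeq\big\langle\Lambda-\Lambda P(g^{-1}\mathrm I_n+P\Lambda P)^{-1}P\Lambda\big\rangle=\big\langle(\Lambda^{-1}+gP)^{-1}\big\rangle\succeq\big\langle(\Lambda^{-1}+g\mathrm I_n)^{-1}\big\rangle .$$
At $u=0$, the posterior expected number of indices with $|\eta_i|>R$ is at most $Cn/R^2$. On the other indices, $\Lambda_{ii}$ is bounded below by a positive constant depending on $R$. Since $0\le Q_{ii}\le1$ and $\sum_iQ_{ii}\ge(1-\bar\kappa)n$, a large $R$ gives $J_\xi\ge c$.

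For (c), write
$$nJ_\xi(u)=\langle A\rangle,\qquad A=\mathrm{tr}\,Q\Lambda-|Q(\ell'-\langle\ell'\rangle)|^2 .$$
By (A1), $\mathrm{Var}A\le Cn$. The derivative of $\langle A\rangle$ in $u$ along a vector $d$ is $\langle\partial_dA\rangle+\mathrm{Cov}(A,d^T\ell')$. The dependence of $A$ on $\langle\ell'\rangle$ contributes nothing, since $\ell'-\langle\ell'\rangle$ is centered. By (3) and (A1), both terms are at most $C\sqrt n|d|$.

A change of $m$ is the case $d=\mathbf 1$. At $u=0$ we have $\partial_g\langle\varphi\rangle=\mathrm{Cov}(\varphi,|\eta|^2)/(2g^2)$, and $\mathrm{Var}|\eta|^2\le Cn$ by (A1). Apply this to $\varphi=A$ and $\varphi=d^T\ell'$, and use (a) for $\partial_m\nabla F$. □

Let $Z$ be an $n\times v$ matrix of independent standard normal variables, and put
$$D_\xi(t)=F_\xi(QZt/\sqrt n)-F_\xi(0),\qquad S_\xi=Z^TQ\nabla F_\xi(0)/\sqrt n .$$
For fixed $(y,P)$, we have $S_\xi\sim N_v(0,V_\xi\mathrm I_v)$.

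**Lemma A2.** *Let $q_\xi(t)=t^TS_\xi-J_\xi|t|^2/2$. Uniformly in $(y,P)$:*

(a) *$\mathrm E\sup_\xi|S_\xi|\le C$, and $\mathrm E\sup_{\xi:|\xi-\xi'|\le\epsilon}|S_\xi-S_{\xi'}|\le C\epsilon$ for each $\xi'$;*

(b) *$\sup_\xi\sup_{|t|\le\ln n}|D_\xi(t)-q_\xi(t)|\xrightarrow{P}0$;*

(c) *for $k=1,2$, $\ \sup_\xi\int(1+|t|)\,|e^{kD_\xi(t)}-e^{kq_\xi(t)}|\,dt\xrightarrow{P}0$.*

**Proof.** By Lemma A1, $S_\xi$ is a Gaussian process on a planar set, with bounded variance and canonical distance at most $C|\xi-\xi'|$. Dudley's entropy bound gives (a).

For (b), fix $\xi$ and $t$, and put $\tau=|t|/\sqrt n$. With $z\sim N_n(0,\mathrm I_n)$, the variable $D_\xi(t)-t^TS_\xi$ has the law of
$$R(z)=F(\tau Qz)-F(0)-\tau\nabla F(0)^TQz .$$
We have $|\nabla R|\le K\tau^2|z|$ and $|R|\le K\tau^2|z|^2$. Apply Gaussian concentration to a Lipschitz extension of $R$ from the ball $|z|\le2\sqrt n$. This gives
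$$\Pr(|R-\mathrm ER|>n^{-1/4})\le C\exp(-c\sqrt n/\ln^4n).$$
The heat equation and Lemma A1(c) give
$$\mathrm ER=-\frac n2\int_0^{\tau^2}\mathrm EJ_\xi(\sqrt a\,Qz)\,da=-\frac12J_\xi|t|^2+O(|t|^3/\sqrt n).$$
On the event $\|Z\|\le2\sqrt n$, the function $D-q$ is $n^2$-Lipschitz in $(\xi,t)$ for large $n$. A union bound over a grid of mesh $n^{-3}$ proves (b).

For (c), parts (a) and (b) show that, with probability tending to one, $D_\xi(t)\le-c\ln^2n$ for all $\xi$ and all $|t|=\ln n$. Since $D_\xi$ is concave and $D_\xi(0)=0$, we get $D_\xi(t)\le-c|t|\ln n$ for $|t|\ge\ln n$. The tails of both integrals are therefore negligible, and (b) handles the rest. □

Let $\mathbb B_\xi$ be the following law. The projection $P$ is uniform of rank $p$. Given $P$, $\eta\sim N_n(0,gP)$. Given both, the $y_i$ are independent with laws $f(\cdot|m+\eta_i)$. Under $\mathbb B_\xi$, the conditional probability of $y$ given $P$ is $\bar L(0,\xi)$. At $u=0$, $\langle\cdot\rangle$ is conditional expectation given $(y,P)$.

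**Lemma A3.** *Assume (2)–(4) and $H_0$. Put $\eta=X\beta$ and $\xi_n=(\mu,n\gamma_n^2/p)$.*

(a) *The law of $(\eta,P,y)$ has density at most $C$ with respect to $\mathbb B_{\xi_n}$.*

(b) *For every $\epsilon>0$ there is $c>0$ such that, with probability tending to one,*
$$\sup_{|\xi-\xi_0|\ge\epsilon}\bar L(0,\xi)\le e^{-cn}\bar L(0,\xi_n).$$

**Proof.** Under both laws, $(\eta,P)$ is invariant under rotations of $\mathbb R^n$. Rotations act transitively on the pairs with $P\eta=\eta$ and a given $|\eta|$. So the two laws differ only in the distribution of $a=|\eta|^2/(n\gamma_n^2)$, which is $\chi^2(n)/n$ in one case and $\chi^2(p)/p$ in the other. By Stirling's formula the density ratio is
$$c_n(ae^{1-a})^{(n-p)/2},\qquad c_n\to\kappa^{-1/2}.\tag{A3}$$
This proves (a).

For (b), let $U=(n^{-1}\sum_iy_i,\ n^{-1}|Py|^2)$. Take any $\xi\in\Xi$, and consider the null model (2) with intercept $m$ and squared signal strength $gp/n$. There the pairs $(\eta_i,y_i)$ are iid, and
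$$|Py|^2=\frac{(y^T\eta)^2}{|\eta|^2}+\Big(n-\frac{(y^T\eta)^2}{|\eta|^2}\Big)B,$$
where $B\sim\mathrm{Beta}((p-1)/2,(n-p)/2)$ is independent of $(\eta,y)$. Hence, for each $\delta>0$ and uniformly in $\xi$, $U$ lies within $\delta$ of
$$U(\xi)=\big(a_0,\ \kappa+(1-\kappa)a_1^2\big),\qquad a_j=\mathrm E\,\zeta^j\{2G(m+\sqrt{g\kappa}\,\zeta)-1\},$$
except with probability $Ce^{-c(\delta)n}$.

The same holds under $\mathbb B_\xi$, with a smaller exponent. Indeed, the reciprocal of (A3) is at most $Ce^{c(\delta)n/2}$ when $a$ is close enough to $1$. The other values of $a$ have exponentially small probability.

The continuous map $\xi\mapsto U(\xi)$ is injective. For $\xi\neq\xi'$, the difference of the two functions $G(m+\sqrt{g\kappa}\,\zeta)$ either has constant sign or has the sign of $\pm(\zeta-\zeta_0)$ for some $\zeta_0$. It therefore cannot be orthogonal to both $1$ and $\zeta$. Also, $a_1>0$.

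So, for small $\delta$, the event $E=\{|U-U(\xi_0)|\le\delta\}$ satisfies $\mathbb B_{\xi_n}(E)\to1$, while $\mathbb B_\xi(E)\le e^{-cn}$ whenever $|\xi-\xi_0|\ge\epsilon/2$. Therefore
$$\mathrm E_{\mathbb B_{\xi_n}}\Big[1_E\int_{|\xi-\xi_0|\ge\epsilon/2}\frac{\bar L(0,\xi)}{\bar L(0,\xi_n)}\,d\xi\Big]\le Ce^{-cn}.$$
Since $\ln\bar L(0,\cdot)$ is $Cn$-Lipschitz, the supremum in (b), divided by $\bar L(0,\xi_n)$, is at most $Cn^2$ times this integral. Markov's inequality and (a) finish the proof. □

**Lemma A4.** *Let $\xi_n\to\xi_0$ and $p/n\to\kappa$. Under $\mathbb B_{\xi_n}$, each of*
$$V_{\xi_n},\qquad J_{\xi_n},\qquad n^{-1}\ell'^TQ\nabla F_{\xi_n}(0)$$
*converges in probability to $\mathcal I$. Here $\ell'$ is evaluated at the true $\eta$.*

**Proof.** We drop the index $n$ from $\xi_n=(m,g)$. In limiting expressions, $g$ stands for $\gamma^2/\kappa$.

*Step 1. The three quantities agree.* We have
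$$n(V-J)=\langle B\rangle,\qquad B=\ell'^TQ\ell'-\mathrm{tr}\,Q\Lambda .$$
Given $(\eta,P)$, the $\ell_i'$ are independent and centered, with $\mathrm E\ell_i'^2=\mathrm E\Lambda_{ii}$. Their moments are bounded, because $\ell''\ge-K$ implies $\mathrm Ee^{a\ell_i'}\le e^{Ka^2/2}$. Hence $\mathrm E\langle B\rangle^2\le\mathrm EB^2\le Cn$, and $V-J\to0$ in probability.

Given $(y,P)$, the third quantity has mean $V$. Its conditional variance is $O(1/n)$ by (A1) and Lemma A1(b). It remains to find the limit of $V$.

*Step 2. A representation with iid rows.* For $N\in\{n-2,n\}$, define a model $\mathbb K_N$ as follows. Draw $b\in\mathbb R^p$ with density proportional to $(1+|b|^2)^{-N/2}$, so that $|b|^2$ is distributed as $\chi^2(p)/\chi^2(N-p)$. Put $\beta=\sqrt g\,b$. Given $b$, draw $N$ independent observations
$$x_i\sim N_p\big(0,(\mathrm I_p+bb^T)^{-1}\big),\qquad y_i\sim f(\cdot|m+x_i^T\beta).$$
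The determinants cancel the prior. With $\phi$ the standard normal density, the joint density of $\beta$ and the data is proportional to
$$\prod_{i\le N}\phi(x_i)\,k(y_i,x_i^T\beta),\qquad k(y,a)=e^{-a^2/(2g)}f(y|m+a).$$
Thus $\beta\mid X\sim N_p(0,g(X^TX)^{-1})$, and the law of $X$ is invariant under rotations on the left. Under $\mathbb K_n$, the triple $(X\beta,P,y)$ therefore has law $\mathbb B_\xi$.

*Step 3. Removing two observations.* Under $\mathbb K_{n-2}$, let $\pi$ be the posterior of $\beta$, and let $r_n$ be the squared norm of its mean. A draw from $\pi$ has the prior law, so its squared norm tends in $L^1$ to $\rho=g\kappa/(1-\kappa)$.

The Hessian of $-\ln\pi$ is at least $X^TX/g$. This exceeds $cn\mathrm I_p$ with probability tending to one, since $|b|$ is bounded in probability and $\kappa<1$. The covariance of $\pi$ then has norm at most $C/n$. It follows that the inner product of two independent draws is $r_n+o_P(1)$. Pass to a subsequence along which $r_n$ converges in law to a random $r\in[0,\rho]$.

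Let $x_{n-1},x_n$ be independent standard normal vectors, and let $\beta^1,\dots,\beta^j$ be independent draws from $\pi$. Given these draws, the variables $x_i^T\beta^l$ are Gaussian. Jointly with $r_n$, they converge in law to
$$\sqrt r\,\zeta_i+\sqrt{\rho-r}\,\zeta_{il},$$
where all the $\zeta$'s are independent standard normal. Comparing moments shows that the integrals $\int\varphi(x_{n-1}^T\beta,x_n^T\beta)\,d\pi$, for finitely many bounded continuous $\varphi$, converge jointly. Their limits are the corresponding conditional expectations given $(r,\zeta_{n-1},\zeta_n)$.

Passing to $\mathbb K_n$ multiplies the joint density by $c_n'\prod_{i=n-1}^nk(y_i,x_i^T\beta)$, where $c_n'\to(1-\kappa)^{-1}$. The product of $k$ with any continuous function of polynomial growth is bounded. Posterior moments of $\eta_i$ and $\ell_i'$, $i\in\{n-1,n\}$, are thus ratios of integrals of the above kind, with positive limiting denominators.

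Consequently, under $\mathbb K_n$ these moments converge to those of two copies of a scalar model, independent given $r$. In that model, tilting by $e^{-\eta^2/(2g)}$ leaves $(\zeta_i,\eta)$ Gaussian, with
$$\mathrm{Var}\,\eta=(\rho^{-1}+g^{-1})^{-1}=\gamma^2,\qquad s:=\mathrm{Var}(\eta\mid\zeta_i)=\frac{g(\rho-r)}{g+\rho-r}.$$
Moreover $y\sim f(\cdot|\mu_0+\eta)$, and the posterior is the law of $\eta$ given $(y,\zeta_i)$. For $s>0$, this is the scalar problem of Section 2 with $\lambda=1/s-1/\gamma^2$.

*Step 4. Identifying the limit.* Consider
$$A_i^{(1)}=\mathrm{Cov}(\eta_i,\ \eta_i/g-\ell_i'),\qquad A_i^{(2)}=\langle\ell_i'\rangle^2,\qquad A_i^{(3)}=\langle\eta_i\rangle^2 .$$
In the scalar model with $s>0$, integration by parts gives
$$\langle\ell'\rangle=\frac{\langle\eta\rangle-\mathrm E(\eta|\zeta_i)}s,\qquad\mathrm{Cov}(\eta,-\ell')=1-\frac{\mathrm{Var}\,\eta}s,$$
where the moments are posterior ones. With $M=M(\lambda)$, the three means given $r$ are therefore
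$$\psi_1=1-M\Big(\frac1s-\frac1g\Big),\qquad\psi_2=\frac{s-M}{s^2},\qquad\psi_3=\gamma^2-M .$$
If $s=0$, then $\psi_1=0$.

The $A_i^{(j)}$ are exchangeable in $i$. They have bounded fourth moments, because $\eta_i\mid P\sim N(0,gP_{ii})$ and $\ell'$ grows at most linearly. By Step 3, for every constant $a$,
$$\mathrm E\Big(\frac1n\sum_iA_i^{(j)}-a\Big)^2\to\mathrm E(\psi_j-a)^2.\tag{A4}$$

Integration by parts on the range of $P$ gives $\sum_iA_i^{(1)}=p$ exactly. Hence (A4) forces $\psi_1=\kappa$ almost surely, which is (A2). By Lemma 1, $\lambda=\mathcal I/\kappa$ is nonrandom, and so are $\psi_2$ and $\psi_3$.

Integration by parts also gives $P\langle\ell'\rangle=\langle\eta\rangle/g$. Using (A4) and then (A2),
$$V=\frac1n\sum_i\Big(A_i^{(2)}-\frac{A_i^{(3)}}{g^2}\Big)\xrightarrow{P}\frac1s-\frac\kappa g-M\Big(\frac1{s^2}-\frac1{g^2}\Big)=\frac\kappa s-\frac1g=\kappa\lambda=\mathcal I .$$
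The limit does not depend on the subsequence. □

**Proof of Theorem 1.** Write $W=X\Omega+Z\Sigma_w^{1/2}$, with $Z$ standard normal and independent of $X$. The substitution $t=\sqrt n\,\Sigma_w^{1/2}\theta$ turns $QW\theta$ into $QZt/\sqrt n$. Let $\nu_k$ be the probability measure proportional to $\bar L(0,\xi)^k\,d\nu$. Then
$$\mathrm{PB}=\iint e^{2D_\xi(t)}\,dt\,d\nu_2\bigg/\iint e^{D_\xi(t)}\,dt\,d\nu_1 .$$

Under $H_0$, $Z$ is independent of $(y,X)$, so Lemma A2 applies conditionally. Lemma A1(b) gives
$$\int\bar L(0,\xi)^k\,d\nu\ge cn^{-2}\bar L(0,\xi_n)^k .$$
By Lemma A3(b), $\nu_1$ and $\nu_2$ therefore concentrate at $\xi_0$, and $\hat\xi\to\xi_0$ in probability. Also,
$$\int e^{kq_\xi(t)}\,dt=\Big(\frac{2\pi}{kJ_\xi}\Big)^{v/2}\exp\frac{k|S_\xi|^2}{2J_\xi}.\tag{A5}$$
By Lemmas A1 and A2(a), this expression is bounded below and is $O_P(1)$, uniformly in $\xi$. It is also asymptotically equicontinuous at $\xi_0$.

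Put $S=S_{\xi_n}$. Lemmas A3(a) and A4 now give
$$2\ln\mathrm{PB}+v\ln2=|S|^2/\mathcal I+o_P(1),\qquad S\xrightarrow{d}N_v(0,\mathcal I\,\mathrm I_v),\tag{A6}$$
and the same expansion holds for $\mathrm{PB}^*$. This proves part 1. By Lemma A2(c), the posterior of $t$ is within $o_P(1)$ of $N_v(S/\mathcal I,\mathcal I^{-1}\mathrm I_v)$ in total variation, and its mean is $S/\mathcal I+o_P(1)$.

Under a local alternative, pass to a subsequence along which the true value $t_n$ converges to some $t$. The linear predictor is
$$\mu\mathbf 1+X(\beta+\Omega\theta)+Zt_n/\sqrt n .$$
Compare this law with the null law having the same $\mu$ and $\Sigma$ and the coefficient $\beta+\Omega\theta$. The latter has squared signal strength $\gamma_n^2-\Delta_n^2/n$, so it satisfies (4). By (3), the log likelihood ratio under it is
$$t^TZ^T\ell'/\sqrt n-\tfrac12\mathcal I_0|t|^2+o_P(1).$$
Given $(y,X)$, the vectors $S$ and $Z^T\ell'/\sqrt n$ are jointly Gaussian. By Lemmas A3(a) and A4, their covariances tend to $\mathcal I\,\mathrm I_v$ and $\mathcal I_0\mathrm I_v$, and their cross-covariance tends to $\mathcal I\,\mathrm I_v$.

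The alternative is therefore contiguous, and Le Cam's third lemma gives $S\xrightarrow{d}N_v(\mathcal It,\mathcal I\,\mathrm I_v)$ under it. The expansions above persist by contiguity, and parts 2 and 3 follow. □

**Proof of Corollary 1.** Under $H_0$ and given $(y,X)$, the vector $e$ is fixed in the range of $Q$. The columns of $QW$ span a uniform $v$-dimensional subspace of that range. This gives the beta law. Moreover,
$$(n-p)T=S_{\hat\xi}^T\Big(\frac{Z^TQZ}{n-p}\Big)^{-1}S_{\hat\xi}\Big/V_{\hat\xi}=|S|^2/\mathcal I+o_P(1).$$
Now use (A6) and contiguity. □

**Proof of Theorem 2.** Put $g=n\gamma^2/p$ and $\xi_n=(\mu_0,g)$. For $t\in\mathbb R^v$, let $b_w=t/\sqrt{ng}$. Draw $b_x\in\mathbb R^p$ with density proportional to $(1+|b_x|^2+|b_w|^2)^{-n/2}$. With $b=(b_x,b_w)$, set
$$\mu=\mu_0,\qquad(\beta,\theta)=\sqrt g\,b,\qquad\Sigma^{-1}=\mathrm I_{p+v}+bb^T .$$
Let $\mathbb M_t$ be the resulting marginal law of the data.

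Under this prior,
$$\theta=\frac t{\sqrt n},\qquad\Sigma_w=(\mathrm I_v+b_wb_w^T)^{-1},\qquad\Delta_n^2=\frac{|t|^2}{1+|b_w|^2},\qquad\gamma_n^2=\frac{g|b|^2}{1+|b|^2}.$$
Also, $1+|b|^2$ is distributed as $(1+|b_w|^2)\{1+\chi^2(p)/\chi^2(n-p)\}$. Uniformly for bounded $t$, it follows that $\gamma_n=\gamma+O_P(n^{-1/2})$, and that the only eigenvalue of $\Sigma$ different from $1$ tends to $1-\kappa$. So the prior gives probability tending to one to $\mathcal H_n(\Delta_n)$, even with the eigenvalue restriction.

The determinant of $\Sigma$ cancels the prior density, whose normalizing integral is proportional to $(1+|b_w|^2)^{-(n-p)/2}$. Decompose
$$Xb_x+Wb_w=(Xb_x+PWb_w)+QWb_w$$
and integrate over $b_x$. We obtain the exact identity
$$\frac{d\mathbb M_t}{d\mathbb M_0}=(1+|b_w|^2)^{(n-p)/2}\,e^{-|QWb_w|^2/2}\ \frac{\bar L(t/\sqrt n,\xi_n)}{\bar L(0,\xi_n)}.$$

Under $\mathbb M_0$, the matrix $W$ is standard normal and independent of $(y,X)$, and $(y,P)$ is distributed as under $\mathbb B_{\xi_n}$. Since $W^TQW/(n-p)\to\mathrm I_v$ in probability, the product of the first two factors tends to one. Lemmas A2(b) and A4 give, uniformly for bounded $t$,
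$$\ln\frac{d\mathbb M_t}{d\mathbb M_0}=t^TS-\tfrac12\mathcal I|t|^2+o_P(1),\qquad S\xrightarrow{d}N_v(0,\mathcal I\,\mathrm I_v).\tag{A7}$$

For part 1, average $\mathbb M_t$ uniformly over the sphere on which $\Delta_n=\Delta$. Its radius tends to $\Delta$. By (A7), the likelihood ratio $R_n$ of this mixture to $\mathbb M_0$ converges in law to an increasing function of the norm of the limit of $S$. The limit has mean one, so $R_n$ is uniformly integrable. For every $a>0$,
$$\inf_{\mathcal H_n(\Delta)}\mathrm E\varphi_n\le\mathrm E_{\mathbb M_0}(\varphi_nR_n)+o(1)\le a\alpha+\mathrm E_{\mathbb M_0}(R_n-a)_++o(1).$$
Take $a$ to be the value of the limiting ratio at $|S|^2=\mathcal Ic_\alpha$. The right side then tends to the bound in (6). Theorem 1 holds along every parameter sequence in these classes, so the PB test has the required level and attains the bound.

For part 2, (A7) says that the family $(\mathbb M_t)$ is locally asymptotically normal with information $\mathcal I\,\mathrm I_v$. The local asymptotic minimax theorem ([26], Theorem 3.11.5) then bounds the limiting maximal risk for estimating $t$, under a symmetric bowl-shaped loss, from below by the expected loss of $N_v(0,\mathcal I^{-1}\mathrm I_v)$. Apply it to the loss $\min(|\cdot|^2,A)$. This loss is bounded, so the vanishing prior mass outside the classes has no effect. Finally, use $\Sigma_w\to\mathrm I_v$ and let $A\to\infty$. □

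**Proof of Theorem 3.** Let $\Pi(a,H)$ be the probability that an $N_n(a,H)$ vector has the sign pattern $y$. For the probit link,
$$e^{F_\xi(u)}=\Pi(m\mathbf 1+u,\ \mathrm I_n+gP).$$
The derivative of $\Pi$ in $H$ along a symmetric matrix $A$ is $\frac12\mathrm{tr}(A\nabla_a^2\Pi)$. Also, $\Pi(\tau a,\tau^2H)$ does not depend on $\tau>0$. Differentiating at $\tau=1$ gives, at $u=0$,
$$m\,\partial_m\Pi+2(1+g)\,\partial_g\Pi+\mathrm{tr}(Q\nabla_a^2\Pi)=0 .$$

At an interior maximizer $\hat\xi$, the first two terms vanish. Since $\nabla_a^2\Pi/\Pi=\nabla^2F+\nabla F\nabla F^T$, we get $V_{\hat\xi}=J_{\hat\xi}$ exactly. As $\hat\xi$ depends only on $(y,X)$, the variable $|S_{\hat\xi}|^2/J_{\hat\xi}$ is exactly $\chi^2(v)$. Lemma A2 and (A5) give
$$2\ln\mathrm{PB}^*+v\ln2=|S_{\hat\xi}|^2/J_{\hat\xi}+o_P(1),$$
uniformly in $(y,X)$. The law of $\mathrm{PB}^*$ does not depend on $\Omega$ or $\Sigma_w$. □

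## References

1. Jiang, Y.; Xu, X. A two-sample test of high dimensional means based on posterior Bayes factor. *Mathematics* **2022**, *10*, 1741.
2. Aitkin, M. Posterior Bayes factors. *J. R. Stat. Soc. Ser. B* **1991**, *53*, 111–128.
3. Bai, Z.; Saranadasa, H. Effect of high dimension: By an example of a two sample problem. *Stat. Sin.* **1996**, *6*, 311–329.
4. Sur, P.; Chen, Y.; Candès, E.J. The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probab. Theory Relat. Fields* **2019**, *175*, 487–558.
5. Sur, P.; Candès, E.J. A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci. USA* **2019**, *116*, 14516–14525.
6. Zhao, Q.; Sur, P.; Candès, E.J. The asymptotic distribution of the MLE in high-dimensional logistic models: Arbitrary covariance. *Bernoulli* **2022**, *28*, 1835–1861.
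7. Candès, E.J.; Sur, P. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Stat.* **2020**, *48*, 27–42.
8. Sterzinger, P.; Kosmidis, I. Diaconis–Ylvisaker prior penalized likelihood for $p/n\to\kappa\in(0,1)$ logistic regression. arXiv:2311.07419.
9. Sterzinger, P. Proportional-limit asymptotics for Diaconis–Ylvisaker-penalised logistic regression with fitted intercept. arXiv:2609.09831.
10. Bellec, P.C. Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.
11. Huang, D.; Janson, L. Relaxing the assumptions of knockoffs by conditioning. *Ann. Stat.* **2020**, *48*, 3021–3042.
12. Katsevich, E.; Ramdas, A. On the power of conditional independence testing under model-X. *Electron. J. Stat.* **2022**, *16*, 6348–6394.
13. Wang, W.; Janson, L. A high-dimensional power analysis of the conditional randomization test and knockoffs. *Biometrika* **2022**, *109*, 631–645.
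14. Bean, D.; Bickel, P.J.; El Karoui, N.; Yu, B. Optimal M-estimation in high-dimensional regression. *Proc. Natl. Acad. Sci. USA* **2013**, *110*, 14563–14568.
15. Taheri, H.; Pedarsani, R.; Thrampoulidis, C. Sharp asymptotics and optimal performance for inference in binary models. In *Proceedings of AISTATS*, 2020.
16. Barbier, J.; Krzakala, F.; Macris, N.; Miolane, L.; Zdeborová, L. Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Natl. Acad. Sci. USA* **2019**, *116*, 5451–5460.
17. Sáenz, M.; Sur, P. Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. Preprint.
18. Wang, R.; Xu, X. On the Wilks phenomenon of Bayes factors and the integrated likelihood ratio test. Preprint.
19. Kiefer, J.; Schwartz, R. Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. *Ann. Math. Stat.* **1965**, *36*, 747–770.
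20. Zellner, A. On assessing prior distributions and Bayesian regression analysis with g-prior distributions. In *Bayesian Inference and Decision Techniques*; North-Holland: Amsterdam, The Netherlands, 1986; pp. 233–243.
21. Barbier, J.; Panchenko, D.; Sáenz, M. Strong replica symmetry for high-dimensional disordered log-concave Gibbs measures. *Inf. Inference* **2022**, *11*, 1079–1108.
22. Berger, J.O.; Liseo, B.; Wolpert, R.L. Integrated likelihood methods for eliminating nuisance parameters. *Stat. Sci.* **1999**, *14*, 1–28.
23. Liang, F.; Paulo, R.; Molina, G.; Clyde, M.A.; Berger, J.O. Mixtures of g priors for Bayesian variable selection. *J. Am. Stat. Assoc.* **2008**, *103*, 410–423.
24. Brascamp, H.J.; Lieb, E.H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* **1976**, *22*, 366–389.
25. Guo, D.; Wu, Y.; Shamai, S.; Verdú, S. Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Trans. Inf. Theory* **2011**, *57*, 2371–2385.
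26. van der Vaart, A.W.; Wellner, J.A. *Weak Convergence and Empirical Processes*; Springer: New York, NY, USA, 1996.
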